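# The Initial Batch of the Online Linearized LASSO: A Tight Lower Bound for Every Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online linearized LASSO of Yang, Yan, Zhu and Sun estimates an $s$-sparse vector in $\mathbb R^p$ using gradients from a data stream and curvature from a fixed initial batch. Its known guarantee requires a batch of order $(s/\kappa)^2\log p$, where $\kappa$ is the restricted eigenvalue. We show that the correct worst-case order over Gaussian designs is $k\log(ep/k)$, where $k=\min\{s/\kappa,p\}$. Below this order, there is a design on which the method gets a quarter of the true signs wrong, however long the stream and however small the noise. This holds for every rule for choosing the penalties, including rules that know the true coefficients. Above this order, an explicit penalty sequence gives the usual LASSO error bound along the whole trajectory. The same order governs the master sample size in distributed sparse regression with a surrogate loss.

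## 1 Introduction

The LASSO (Tibshirani, 1996) estimates a sparse regression vector by adding an $\ell_1$ penalty to the squared loss of all observations. When observations arrive one at a time, it is natural to replace this loss by a simpler surrogate. Yang, Yan, Zhu and Sun (2022) keep the squared loss $\ell_0$ of an initial batch of size $t_0$ and use the later losses $\ell_1,\ell_2,\dots$ only through their gradients. With equal weights, their online linearized LASSO (OLin-LASSO) is

$$
\hat\beta_t\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\Big\{\ell_0(\beta)+\Big\langle \frac1t\sum_{j=1}^t\nabla\ell_j(\hat\beta_{t-1})-\nabla\ell_0(\hat\beta_{t-1}),\beta\Big\rangle+\lambda_t\|\beta\|_1\Big\}.
$$

They obtain the error bound $\widetilde O(\kappa^{-1}\sqrt{s/t})$ under two requirements on the batch. It must satisfy restricted strong convexity (RSC) with constant $\kappa$, and its size must obey $t_0\gtrsim(s/\kappa)^2\log p$. They name the second requirement as a limitation of the method.

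We ask how far it can be relaxed. Information-theoretic arguments give no answer, because the stream eventually determines the coefficients. Showing that a small batch violates RSC is also not enough, because RSC is only a sufficient condition. Finally, the penalties can react to the iterates, so instability under one schedule does not rule out success under another. A lower bound has to defeat all schedules.

**Contributions.** Put

$$
k=\min\{s/\kappa,\,p\},\qquad n_*=k\log(ep/k).
$$

1. We construct a Gaussian design with unit variances and restricted eigenvalue at least $\kappa$ on which OLin-LASSO is inconsistent whenever $t_0\le cn_*$ (Theorem 3.5). The result covers all online rules for penalties, step sizes and tie-breaking. A second design, with all eigenvalues in $[\kappa,1]$, forces $t_0\gtrsim k$.
2. We prove that $t_0\ge Cn_*$ suffices (Theorem 3.10). On each individual design, it even suffices to take a constant multiple of the sample size at which RSC holds.
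3. We transfer both bounds to the distributed method of Wang, Kolar, Srebro and Zhang (2017), who asked whether its requirement of order $s^2\log p$ observations per machine could be improved (Corollary 3.12).

### 1.1 Related Work

We know of no earlier lower bound on this batch size that allows unlimited gradient data and arbitrary penalties.

**Optimization perspective.** The gradient-shifted surrogate comes from Shamir, Srebro and Zhang (2014), and minimizing it is a subsampled Newton step. The closest precedent for our upper bound is Pilanci and Wainwright (2016). They show that fresh Hessian sketches of size $s\log(ep/s)$, times a conditioning factor, suffice for $\ell_1$-constrained least squares. Their lower bound concerns one-shot sketching without full gradients. Wang et al. (2016) observe experimentally that small sketches can cause divergence. Fan, Guo and Wang (2019) stabilize the surrogate by adding a proximal term.

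**Statistical perspective.** The sparse analyses of Wang et al. (2017), Ren and Haupt (2017), and Jordan, Lee and Yang (2019) require a local sample size quadratic in $s$. Recent online methods change the update: Gao et al. (2026) use a gradient-enhanced renewable loss, and Yang and Sun (2026) use hard thresholding, including a version with no initial batch. Zhang, Wainwright and Jordan (2017) prove lower bounds for the offline LASSO that hold for every penalty, but those bounds vanish as the total sample size grows. Our designs start from the familiar idea of irrelevant features that violate the irrepresentable condition (Zhao and Yu, 2006). To obtain the logarithm, we arrange these features into a random polytope of the kind studied by Gluskin (1989).

## 2 From the Algorithm to Its Optimality Conditions

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $u_J$ for the restriction of $u$ to an index set $J$, padded with zeros when needed, and $\|u\|_\Sigma^2=u^\top\Sigma u$. The restricted cone of $J$ is $\mathcal C_J=\{u:\|u_{J^c}\|_1\le3\|u_J\|_1\}$.

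All observations are independent copies of

$$
y=x^\top\beta^*+\epsilon,\qquad x\sim\mathcal N(0,\Sigma),\qquad \epsilon\sim\mathcal N(0,\sigma^2),
$$

with $x$ and $\epsilon$ independent and $\sigma>0$. The support $S$ of $\beta^*$ has size $s$.

**Assumption 2.1.** We have $\Sigma_{jj}\le1$ for all $j$, and $\|u\|_\Sigma^2\ge\kappa\|u\|_2^2$ for all $u\in\mathcal C_S$.

This is the usual population condition behind RSC (Raskutti, Wainwright and Yu, 2010).

### 2.1 Algorithm

Let $(X_0,y_0)\in\mathbb R^{t_0\times p}\times\mathbb R^{t_0}$ be the initial batch. Set $\ell_0(\beta)=\|y_0-X_0\beta\|_2^2/(2t_0)$ and $\ell_j(\beta)=(y_j-x_j^\top\beta)^2/2$. Given deterministic weights $\pi_{t,j}>0$ with $\sum_{j\le t}\pi_{t,j}=1$, define

$$
L_t(\beta;\tilde\beta)=\ell_0(\beta)+\Big\langle\sum_{j=1}^t\pi_{t,j}\nabla\ell_j(\tilde\beta)-\nabla\ell_0(\tilde\beta),\beta\Big\rangle .
$$

OLin-LASSO takes $\hat\beta_0$ to minimize $\ell_0(\beta)+\lambda_0\|\beta\|_1$. For $t\ge1$, it takes $\hat\beta_t$ to minimize $L_t(\beta;\hat\beta_{t-1})+\lambda_t\|\beta\|_1$. If no minimizer exists, it stops.

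### 2.2 General Tuning Schemes

Our lower bound uses only the first-order condition of this problem.

**Definition 2.2.** A *run* is a possibly terminating sequence $\hat\beta_0,\hat\beta_1,\dots$ such that, in every round $t\ge1$ that it reaches,

$$
X_0^\top\theta_t+\sum_{j=1}^t\pi_{t,j}\nabla\ell_j(\hat\beta_{t-1})+\lambda_tz_t=0 \tag{1}
$$

for some $\theta_t\in\mathbb R^{t_0}$, $\lambda_t\ge0$ and $z_t\in\partial\|\hat\beta_t\|_1$. The outcome of round $t$ may be any measurable function of the data through round $t$ and of independent random variables. It may also depend on $\beta^*,\Sigma,\sigma$.

OLin-LASSO gives a run with $\theta_t=X_0(\hat\beta_t-\hat\beta_{t-1})/t_0$. So does any variant that multiplies $\ell_0$ by an adaptive step-size parameter, or replaces it by another differentiable function of $X_0\beta$.

## 3 Theory

All proofs are in Section S.1 of the appendix.

### 3.1 Lower Bound

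Fix a small absolute constant $\nu>0$, and then a constant $\kappa_0>0$ that is small enough in terms of $\nu$. Let $s\ge2$, $\kappa\le\kappa_0$ and $p\ge s/\kappa_0$. Replacing $\kappa$ by $\max\{\kappa,s/p\}$ leaves $k$ unchanged and strengthens the eigenvalue bounds below. We therefore assume $k=s/\kappa$.

We build two designs. Put $m=n_*$ for Design I and $m=k$ for Design II, and set

$$
D=\lfloor\nu m\rfloor,\qquad H=\log(p/D),\qquad R=\sqrt{\nu k},\qquad a=\sqrt{2\kappa}.
$$

Partition the features into the true features $S=\{1,\dots,s\}$, a set $P$ of *decoys*, and a set $Q$ of pure noise features with $|Q|\ge p/4$. Take $|P|\ge p/4$ in Design I and $|P|=D$ in Design II.

Design I needs directions whose convex hull contains a large ball.

**Lemma 3.1.** For the parameters of Design I, let $\rho=\frac14\sqrt{H/D}$. There is a matrix $U$ with unit columns $u_j\in\mathbb R^D$, $j\in P$, such that for all $\vartheta\in\mathbb R^D$ and $h\in\mathbb R^P$,

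$$
\max_{j\in P}\langle u_j,\vartheta\rangle\ge\rho\|\vartheta\|_2,\qquad
4\|Uh\|_2^2\ge\|h\|_2^2-\frac1{50}\Big(\|h\|_2+\frac{\|h\|_1}{\sqrt s}\Big)^2. \tag{2}
$$

Let $\xi\in\mathbb R^s$, $\chi\in\mathbb R^2$, $f\in\mathbb R$, $\zeta\in\mathbb R^D$ and $\eta\in\mathbb R^Q$ be independent and standard Gaussian. Choose unit vectors $\phi_1,\dots,\phi_s\in\mathbb R^2$ that sum to zero, and put $b=(24/25-a^2)^{1/2}$. The features are defined as follows.

| Feature | Design I | Design II |
|---|---|---|
| $i\in S$ | $a\xi_i+b\langle\phi_i,\chi\rangle+\frac15f$ | $a\xi_i+\frac1{8D}\sum_{j\in P}\zeta_j$ |
| $j\in P$ | $\frac45f+\frac35\langle u_j,\zeta\rangle$ | $\frac12\zeta_j$ |
| $j\in Q$ | $\eta_j$ | $\eta_j$ |

In Design II, $\zeta$ is indexed by $P$. In Design I, $\chi$ serves only to make all variances equal.

**Proposition 3.2.** Design I has $\Sigma_{jj}=1$ for all $j$, and $\|u\|_\Sigma^2\ge\kappa\|u\|_2^2$ on $\mathcal C_J$ for every $J$ with $|J|\le s$. Design II has $\kappa I\preceq\Sigma\preceq I$. In particular, both satisfy Assumption 2.1.

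The idea behind Design I is this. A penalty $\lambda$ shrinks each true coefficient by about $\lambda/\kappa$, so the decoys must carry total weight of order $k\lambda$ to restore the fit to $f$. The batch supplies curvature in fewer than $D$ directions. The decoy combination therefore cannot lie inside the rescaled convex hull of the $u_j$, and it leaves a residual of length at least of order $\rho k\lambda$. In the next round, some decoy sees a gradient of order $\rho^2k\lambda$. This is far larger than $\lambda$ when $D\ll kH$.

To make this precise, write $x=A^\top\omega$, where $\omega\sim\mathcal N(0,I_d)$ collects the Gaussian variables used by the design and $d\le p$. Then $X_0=ZA$ for a standard Gaussian matrix $Z$. Define

$$
\Gamma_t=\sum_{j\le t}\pi_{t,j}\omega_j\omega_j^\top,\qquad
\gamma_t=\sum_{j\le t}\pi_{t,j}\epsilon_j\omega_j .
$$

Condition (1) becomes

$$
A^\top w_t=\lambda_tz_t,\qquad w_t:=\gamma_t-Z^\top\theta_t-\Gamma_tA(\hat\beta_{t-1}-\beta^*). \tag{3}
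$$

We label blocks of vectors in $\mathbb R^d$ by the names of the corresponding variables. Let $B$ denote the block $(f,\zeta)$ in Design I and the block $\zeta$ in Design II.

The next lemma is a general-position argument in the spirit of Tibshirani (2013).

**Lemma 3.3.** For every run, almost surely, no $t_0+2$ coordinates of $w_t$ have the same absolute value in any round $t\ge1$ that the run reaches.

Combining two consecutive rounds now gives inequalities that involve only the later penalty. This is why the schedule plays no role.

**Proposition 3.4.** Suppose $t_0+1\le D/2$ and a run reaches round $t\ge2$. Write $w=w_t$, $\lambda=\lambda_t$, and

$$
\Delta=\hat\beta_{t-1}-\beta^*,\qquad v=A\Delta,\qquad T=\sum_{i\in S}\Delta_i,\qquad \bar z=\frac1s\sum_{i\in S}z_{t,i}.
$$

For either design, almost surely, $v_\eta$ has at most $D/2$ nonzero entries, and

- (i) $\|w_B\|_2\le CR\lambda$;
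- (ii) $|T|\le CR\|v_B\|_2$;
- (iii) $\big|\lambda\bar z-\frac as\sum_{i\in S}w_{\xi_i}\big|\le\lambda/4$;
- (iv) $|\langle w,v\rangle|\le C\lambda(\sqrt k+\sqrt D)\|v\|_2$.

Here $C$ does not depend on $\nu$.

The pure noise features force $\theta_t$ to be small, so that $w\approx-v$ outside the block $\eta$. Proposition 3.4 then bounds $\bar z$ away from $1$, which yields our main result.

**Theorem 3.5.** There are absolute constants $c,\kappa_0>0$ with the following property. Let $s\ge2$, $\kappa\le\kappa_0$ and $p\ge s/\kappa_0$. Consider Design I with $m=k\log(ep/k)$, or Design II with $m=k$. Let $\beta^*$ be positive on $S$ and zero elsewhere, let $\sigma>0$, and suppose

$$
t_0\le cm .
$$

Fix any run and any round $t$ with $\max_j\pi_{t,j}\le c/(k\log^3(ep/k))$. With probability at least $1-5e^{-cm}$, either the run does not reach round $t$, or $\hat\beta_{t,i}\le0$ for at least $s/4$ indices $i\in S$. In the latter case,

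$$
\|\hat\beta_t-\beta^*\|_2\ge\frac{\sqrt s}2\min_{i\in S}\beta_i^* .
$$

**Remark 3.6.** For equal weights, the theorem applies to every $t\ge Ck\log^3(ep/k)$. It also applies to all large $t$ under the polynomially decaying weights of Yang et al. (2022). By Fatou's lemma, $\mathbb P(\hat\beta_t\to\beta^*)\le5e^{-cm}$ in these cases. If the nonzero coefficients are equal, the error bound is $\|\beta^*\|_2/2$, whatever the value of $\sigma$.

**Remark 3.7.** The proof uses (1) only in rounds $t-1$ and $t$. The conclusion therefore persists if $\hat\beta_{t-2}$ is replaced by the offline LASSO computed in that round, or by $\beta^*$ itself. A warm start does not help.

### 3.2 Matching Upper Bound

We now take equal weights $\pi_{t,j}=1/t$ and any design satisfying Assumption 2.1. The quadratic batch size in earlier analyses comes from bounding a difference of Gram matrices entry by entry. We bound it in a norm adapted to the design. Define

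$$
k_S=\max\Big\{\frac{\|u_S\|_1^2}{\|u\|_\Sigma^2}:u\ne0,\ \|u_{S^c}\|_1\le2\|u_S\|_1\Big\},\qquad
N(u)=\|u\|_\Sigma+\frac{\|u\|_1}{\sqrt{k_S}} .
$$

Let $K=\{u:N(u)\le1\}$ and $W=\mathbb E\sup_{u\in K}\langle x,u\rangle$.

A squared loss with design matrix $X$ satisfies RSC with some positive constant exactly when $\ker X\cap\mathcal C_S=\{0\}$. Let $n_{\rm RSC}$ be the least sample size for which this event has probability at least $1/2$.

**Lemma 3.8.** We have $s\le k_S\le s/\kappa$, and $\|u\|_2\le4N(u)/\sqrt\kappa$ for all $u$. Moreover,

$$
W^2\le C\min\{n_{\rm RSC},\ n_*,\ k_S\log(ep/s)\}.
$$

Let $\hat\Sigma_t$ and $g_t$ be the averages of $xx^\top$ and $\epsilon x$ over the first $t$ online observations, or over the initial batch when $t=0$. Fix $\delta\in(0,1/2]$. Put $\psi_0=1$, $\psi_t=\max\{1,t_0/t\}$ for $t\ge1$, and

$$
h_t=\log\frac{ep}s+\frac1s\log\frac{\log(t+3)}\delta,\qquad
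\bar\lambda_0=C_1\sigma\sqrt{\frac{h_0}{t_0}},\qquad
\bar\lambda_t=C_1\sigma\sqrt{\frac{\psi_th_t}t}.
$$

**Proposition 3.9.** There are absolute constants $C_0,C_1$ such that the following holds. If

$$
t_0\ge C_0\big(\min\{n_{\rm RSC},n_*\}+\log(1/\delta)\big), \tag{4}
$$

then with probability at least $1-\delta$, for all $t\ge0$ and $u,u'\in K$,

$$
|u^\top(\hat\Sigma_t-\Sigma)u'|\le\frac{\psi_t}{1300},\qquad
\langle g_t,u\rangle\le\frac{\sqrt{k_S}\,\bar\lambda_t}6 .
$$

On this event, the error bound passes from each round to the next as long as the penalty does not fall too quickly.

**Theorem 3.10.** Suppose Assumption 2.1 and (4) hold. Let $\lambda_t\ge\bar\lambda_t$ for $t\ge0$ and $\lambda_t\ge\psi_t\lambda_{t-1}/2$ for $t\ge1$. With probability at least $1-\delta$, OLin-LASSO has a minimizer in every round, and every choice of minimizers satisfies

$$
\|\hat\beta_t-\beta^*\|_1\le\frac{12s\lambda_t}\kappa,\qquad
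\|\hat\beta_t-\beta^*\|_2\le\frac{48\sqrt s\,\lambda_t}\kappa\qquad\text{for all }t\ge0 .
$$

The smallest admissible sequence has $\lambda_t=\bar\lambda_t$ for all $t\ge4t_0$. In all these rounds it gives

$$
\|\hat\beta_t-\beta^*\|_2\le\frac{C\sigma}\kappa\sqrt{\frac{s\log(ep/s)+\log(\log(t+3)/\delta)}t}.
$$

**Remark 3.11.** Theorems 3.5 and 3.10 match in $s$, $\kappa$ and $p$ throughout the range of Theorem 3.5. The schedule does not use $\kappa$ or $\beta^*$. Setting $s=1$ in $h_t$ increases $h_t$ and gives an admissible schedule that does not use $s$ either.

### 3.3 Distributed Sparse Regression

In the method of Wang et al. (2017), a master machine holds $t_0$ out of $n$ observations. The iteration is the same as above, except that every round uses the average gradient over all $n$ observations.

No fresh data arrive in this setting, so for the lower bound we require the solver to return minimizers with at most $t_0$ nonzero entries. Such a minimizer exists whenever any minimizer does. In particular, the requirement is automatic when minimizers are unique.

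**Corollary 3.12.**

(a) Under Assumption 2.1 and (4), take $\lambda_t=\max\{2^{-t}\bar\lambda_0,\,C_1\sigma\sqrt{h_0/n}\}$. With probability at least $1-\delta$, we have $\|\hat\beta_t-\beta^*\|_2\le C\sigma\kappa^{-1}\sqrt{sh_0/n}$ for all $t\ge\frac12\log_2(n/t_0)$.

(b) In the setting of Theorem 3.5, suppose $t_0\le cm$ and $n\ge Ck\log^3(ep/k)$. With probability at least $1-5e^{-cm}$, the conclusion of that theorem holds simultaneously for all penalty sequences and all rounds $t\ge2$.

## 4 Conclusion

In the worst case over Gaussian designs with restricted eigenvalue $\kappa$, OLin-LASSO needs an initial batch of order $k\log(ep/k)$, and this order is enough. The quadratic dependence on $s/\kappa$ can be made linear, and no tuning gives any further improvement in order.

The lower bound concerns updates whose curvature comes only from the batch. It does not cover full-rank proximal terms or the LASSO computed from the running Gram matrix. Design I is singular and has a large top eigenvalue, both of which RSC permits. For designs with spectrum in $[\kappa,1]$, our upper and lower bounds differ by the factor $\log(ep/k)$.

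# Appendix

## S.1 Proof of Results

### S.1.1 Preliminaries

We first record the relations among the parameters of Section 3.1. Put $l=\log(ep/k)\ge1$. Since $m\le kl\le p$, we have $D\le\nu p$. Thus $H$ exceeds any prescribed constant once $\nu$ is small. Also $H\ge l-1-\log l+\log(1/\nu)\ge l/2$. For small $\kappa_0$, it follows that

$$
R\ge1,\qquad \max\{s+3,\ \nu m/2\}\le D\le2R^2H,\qquad H\le l+\log(2/\nu). \tag{S.1}
$$

Moreover, $\log(ep/s)\le l\log(e/\kappa)$. In Design I, the ratio $D/(s\log(ep/s))$ is therefore at least $\nu/(2\kappa\log(e/\kappa))$, which is as large as we wish when $\kappa_0$ is small.

We use the standard bound $\mathbb P(\|G\|_{\rm op}>\sqrt{n_1}+\sqrt{n_2}+y)\le e^{-y^2/2}$ for an $n_1\times n_2$ standard Gaussian matrix $G$. The next two lemmas are also standard in substance.

**Lemma S.1.** Let $\Gamma=\sum_j\pi_j\omega_j\omega_j^\top$, where the $\omega_j\sim\mathcal N(0,I_d)$ are independent and $\pi$ is a probability vector. Let $1\le r\le d$ and $0<\alpha\le1$. Except with probability $2(9ed/r)^r\exp(-c\alpha^2/\max_j\pi_j)$, every principal submatrix of $\Gamma-I$ of order at most $r$ has operator norm at most $\alpha$.

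*Proof.* For a unit vector $u$, Bernstein's inequality and $\sum_j\pi_j^2\le\max_j\pi_j$ give

$$
\mathbb P\big(|u^\top(\Gamma-I)u|>\alpha/2\big)\le2\exp(-c\alpha^2/\max_j\pi_j).
$$

Take a union bound over the at most $(ed/r)^r$ supports of size $r$, and over a $1/4$-net with at most $9^r$ points in each corresponding sphere. ∎

**Lemma S.2.** Let $Y$ be a $q\times D$ standard Gaussian matrix, where $p/4\le q\le p$ and $H=\log(p/D)$ exceeds a large absolute constant. With probability at least $1-2e^{-D}$, every $\vartheta\in\mathbb R^D$ satisfies:

- (a) $\|(Y\vartheta)_J\|_2\le4\sqrt{DH}\,\|\vartheta\|_2$ whenever $|J|\le D$;
- (b) at least $2D$ entries of $Y\vartheta$ are at least $\frac12\sqrt H\,\|\vartheta\|_2$.

*Proof.* There are at most $e^{D(1+H)}$ sets of size $D$. The operator norm bound with $y=\sqrt{2D(2+H)}$ gives (a) except with probability $e^{-D}$.

For a fixed unit vector $\vartheta'$, the number of entries of $Y\vartheta'$ exceeding $\sqrt H$ is binomial. Its mean is at least $\frac14De^H\,\mathbb P(\mathcal N(0,1)>\sqrt H)\ge40D$. By Chernoff's bound, this number is at least $3D$ except with probability $e^{-5D}$. The same then holds throughout a $1/8$-net of the sphere with at most $17^D$ points, except with probability $e^{-D}$.

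Given a unit vector $\vartheta$, let $\vartheta'$ be a nearest net point. By (a), fewer than $D$ entries of $Y(\vartheta-\vartheta')$ exceed $\sqrt H/2$ in absolute value. This proves (b). ∎

### S.1.2 Proofs of Lemma 3.1 and Proposition 3.2

*Proof of Lemma 3.1.* Let $Y$ be a $|P|\times D$ standard Gaussian matrix with rows $Y_j$, and put $\Gamma=YY^\top/D$. Since $D\ge Cs\log(ep/s)$, some realization satisfies both Lemma S.2 and Lemma S.1 with $r=2s$ and $\alpha=1/800$. In particular, $\sqrt D/2\le\|Y_j\|_2\le2\sqrt D$. Set $u_j=Y_j/\|Y_j\|_2$. Lemma S.2(b) gives the first inequality in (2).

Split any $h\in\mathbb R^P$ into successive blocks of $s$ entries, in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|h\|_2+\|h\|_1/\sqrt s$. Applying the submatrix bound to each pair of blocks gives

$$
h^\top\Gamma h\ge\|h\|_2^2-\alpha\big(\|h\|_2+\|h\|_1/\sqrt s\big)^2 .
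$$

Apply this to $h'_j=h_j\sqrt D/\|Y_j\|_2$. We have $h'^\top\Gamma h'=\|Uh\|_2^2$ and $|h_j|/2\le|h_j'|\le2|h_j|$, which gives the second inequality. ∎

*Proof of Proposition 3.2.* The variances in Design I equal one by construction. If $u\in\mathcal C_J$ and $|J|\le s$, then $\|u\|_1\le4\sqrt s\|u\|_2$. By (2), $4\|Uu_P\|_2^2\ge\|u_P\|_2^2-\|u\|_2^2/2$. Since $a^2\le9/100$,

$$
\|Au\|_2^2\ge a^2\|u_S\|_2^2+\tfrac9{25}\|Uu_P\|_2^2+\|u_Q\|_2^2\ge\tfrac12a^2\|u\|_2^2=\kappa\|u\|_2^2 .
$$

In Design II, let $u$ be arbitrary and put $v=Au$. Then $v_\xi=au_S$, $v_\eta=u_Q$ and $v_\zeta=(u_P+h)/2$, where every entry of $h\in\mathbb R^P$ equals $\sum_{i\in S}u_i/(4D)$. As $D\ge s$, we have $\|h\|_2\le\|u_S\|_2/4$. Hence

$$
\|v_\zeta\|_2^2\le\tfrac12\|u_P\|_2^2+\tfrac1{32}\|u_S\|_2^2,\qquad
\|u_P\|_2^2\le8\|v_\zeta\|_2^2+\tfrac18\|u_S\|_2^2 .
$$

For $\kappa\le1/8$, these give $\|v\|_2^2\le\|u\|_2^2\le\|v\|_2^2/\kappa$. ∎

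### S.1.3 Proofs of Lemma 3.3 and Proposition 3.4

*Proof of Lemma 3.3.* Condition on the auxiliary randomness and on all Gaussian variables through round $t-1$. This fixes $Z$ and $v=A(\hat\beta_{t-1}-\beta^*)$. The vector $\gamma_t-\Gamma_tv$ is then a constant plus

$$
\pi_{t,t}\,(\epsilon_t-\langle\omega_t,v\rangle)\,\omega_t .
$$

Since $\sigma>0$, the pair $(\omega_t,\epsilon_t-\langle\omega_t,v\rangle)$ has a density on $\mathbb R^{d+1}$. By Fubini's theorem, $\gamma_t-\Gamma_tv$ has a density on $\mathbb R^d$.

Suppose the coordinates of $w_t$ in a set $J$ of size $t_0+2$ have a common absolute value. By (3), $(\gamma_t-\Gamma_tv)_J$ lies in the span of a sign vector and the $t_0$ columns of $Z^\top$ restricted to $J$. This is a proper subspace of $\mathbb R^J$, and it does not depend on $\lambda_t$ or $\theta_t$. There are finitely many choices of $J$ and signs, and countably many rounds, so the event has probability zero. ∎

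*Proof of Proposition 3.4.* Write $w'=w_{t-1}$ and $\lambda'=\lambda_{t-1}$. Outside $S$, the vector $\Delta$ equals $\hat\beta_{t-1}$. If $j\in Q$ and $\Delta_j\ne0$, then $|w'_{\eta_j}|=\lambda'$. By Lemma 3.3, $v_\eta=\Delta_Q$ has at most $t_0+1\le D/2$ nonzero entries. Since $v_\xi=a\Delta_S$ and $\|A^\top w\|_\infty\le\lambda$,

$$
|\langle w,A\Delta_{S\cup Q}\rangle|\le\lambda(\|\Delta_S\|_1+\|\Delta_Q\|_1)\le\lambda(\sqrt k+\sqrt D)\|v\|_2 .
$$

As $R\le\sqrt k$, claim (iv) will follow once we show

$$
|\langle w,A\Delta_P\rangle|\le CR\lambda\|v\|_2 . \tag{S.2}
$$

**Design I.** By (S.1), $1/\rho\le6R$. For each decoy, (3) gives $|\frac45w_f+\frac35\langle u_j,w_\zeta\rangle|\le\lambda$. Apply (2) to $w_\zeta$ or $-w_\zeta$, according to the sign of $w_f$. This yields

$$
\tfrac45|w_f|+\tfrac35\rho\|w_\zeta\|_2\le\lambda, \tag{S.3}
$$

which proves (i). Averaging (3) over $S$ cancels the terms in $\chi$ and gives $\lambda\bar z=\frac as\sum_iw_{\xi_i}+\frac15w_f$. Together with (S.3), this proves (iii).

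Put $M=\sum_{j\in P}\Delta_j$, and note that $v_\zeta=\frac35U\Delta_P$. Using (3) and (S.3) in round $t-1$, we get

$$
\lambda'|M|\le\lambda'\|\Delta_P\|_1=\tfrac45w'_fM+\langle w'_\zeta,v_\zeta\rangle
\le\big(\lambda'-\tfrac35\rho\|w'_\zeta\|_2\big)|M|+\|w'_\zeta\|_2\|v_\zeta\|_2 .
$$

Lemma 3.3 gives $w'_\zeta\ne0$, because $D\ge t_0+2$. Cancelling $\lambda'|M|$ and dividing by $\|w'_\zeta\|_2$ gives

$$
|M|\le\frac5{3\rho}\|v_\zeta\|_2\le10R\|v_\zeta\|_2 . \tag{S.4}
$$

Since $v_f=\frac15T+\frac45M$ and $R\ge1$, this proves (ii). Finally, $\langle w,A\Delta_P\rangle=\frac45w_fM+\langle w_\zeta,v_\zeta\rangle$, so (S.3) and (S.4) give (S.2).

**Design II.** Here $\sqrt D\le R$. Equation (3) gives $\|w_\zeta\|_\infty\le2\lambda$, which proves (i) and (iii).

A decoy with $\Delta_j\ne0$ has $|w'_{\zeta_j}|=2\lambda'$. By Lemma 3.3, at least $D/2$ decoys therefore have $\Delta_j=0$. Since $v_{\zeta_j}=\Delta_j/2+T/(8D)$, we get $|T|\le12\sqrt D\|v_\zeta\|_2$, which proves (ii). The same identity gives $\|\Delta_P\|_1\le2\|v_\zeta\|_1+|T|/4\le5\sqrt D\|v\|_2$, and (S.2) follows. ∎

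### S.1.4 Proof of Theorem 3.5

In this proof, the constants $C$ do not depend on $\nu$. The constant $c$ of the theorem is chosen after $\nu$. Taking $c\le\nu/8$ ensures $t_0+1\le D/2$. The condition on the weights implies $t\ge2$.

Put $\sigma_t^2=\sum_j\pi_{t,j}^2\epsilon_j^2$, which is almost surely positive. Conditioning on the noise shows that $Y=[\gamma_t/\sigma_t,\ Z^\top]$ is a $d\times(t_0+1)$ standard Gaussian matrix. Let $F$ be the set of coordinates outside the block $\eta$, so that $|F|\le2D$. Consider three events.

1. The rows of $Y$ in $F$ satisfy $\|Y_F\|_{\rm op}\le4\sqrt D$.
2. The matrix $Y_\eta$, padded to $D$ columns with independent Gaussian entries, satisfies Lemma S.2.
3. Every principal submatrix of $\Gamma_t-I$ of order at most $5D$ has norm at most $\alpha:=\sqrt{\nu/H}$.

The first two fail with probability at most $e^{-D}$ and $2e^{-D}$. By Lemma S.1, the third fails with probability at most $2e^{-D}$ if $\max_j\pi_{t,j}\le\nu/(CDH^2)$. By (S.1), this follows from the condition on the weights when $c$ is small. All three events thus hold with probability at least $1-5e^{-cm}$. None of them depends on the run.

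Work on these events and suppose the run reaches round $t$. Use the notation of Proposition 3.4. Put $\vartheta=(\sigma_t,-\theta_t)$, $\tau=\|\vartheta\|_2>0$ and $r=(\Gamma_t-I)v$. Then (3) reads

$$
w+v=Y\vartheta-r . \tag{S.5}
$$

The vector $v$ has at most $3D$ nonzero entries. Hence $\|r_J\|_2\le\alpha\|v\|_2$ whenever $|J|\le2D$.

**Step 1: the noise features bound $\tau$.** By Lemma S.2(b) and the sparsity of $v_\eta$, there is a set $J$ of $D$ coordinates in the block $\eta$ on which $v_j=0$ and $(Y\vartheta)_j\ge\tau\sqrt H/2$. On this block, $|w_j|\le\lambda$. Restricting (S.5) to $J$ gives

$$
\tau\sqrt{DH}\le2\lambda\sqrt D+2\alpha\|v\|_2 . \tag{S.6}
$$

**Step 2: the penalty bounds $v$.** The first event and Lemma S.2(a) give $|\langle Y\vartheta,v\rangle|\le8\tau\sqrt{DH}\|v\|_2$. With Proposition 3.4(iv), we obtain

$$
(1-\alpha)\|v\|_2^2\le\langle\Gamma_tv,v\rangle=\langle Y\vartheta-w,v\rangle
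\le\big(8\tau\sqrt{DH}+C\lambda(\sqrt k+\sqrt D)\big)\|v\|_2 .
$$

For small $\nu$, we have $\alpha\le1/34$ and $D\le kH$. Substituting (S.6) gives $\|v\|_2\le C\lambda\sqrt{kH}$. Using (S.6) again, together with $D\le2R^2H$, we conclude that

$$
\alpha\|v\|_2\le CR\lambda,\qquad \tau\sqrt D\le CR\lambda .
$$

In particular, $\lambda>0$.

**Step 3: the signs on $S$.** Restricting (S.5) to $F$ now gives

$$
\|(w+v)_F\|_2\le4\tau\sqrt D+\alpha\|v\|_2\le CR\lambda .
$$

By Proposition 3.4(i), $\|v_B\|_2\le CR\lambda$. By (ii), $|T|\le CR^2\lambda$. Since $\sum_iv_{\xi_i}=aT$ and $a^2/s=2/k$, claim (iii) gives

$$
\lambda\bar z\le\frac\lambda4+\frac{a^2}s|T|+\frac a{\sqrt s}\|(w+v)_\xi\|_2
\le\lambda\Big(\frac14+C\nu+C\sqrt\nu\Big).
$$

For small $\nu$, this yields $\bar z\le1/2$.

Let $\varphi$ be the fraction of indices $i\in S$ with $\hat\beta_{t,i}>0$. These indices have $z_{t,i}=1$, and the others have $z_{t,i}\ge-1$. Thus $2\varphi-1\le\bar z\le1/2$, so $\varphi\le3/4$. Each of the remaining indices contributes at least $(\min_{i\in S}\beta_i^*)^2$ to the squared error. ∎

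### S.1.5 Proofs of Lemma 3.8 and Proposition 3.9

*Proof of Lemma 3.8.* Assumption 2.1 gives $k_S\le s/\kappa$, and the maximum defining $k_S$ is attained by compactness. A random sign vector $u$ on $S$ has $\mathbb E\|u\|_\Sigma^2\le s$, so $k_S\ge s$.

Choose a maximizer $u^\circ$ with $\|u^\circ\|_\Sigma=1$ and $\|u^\circ_S\|_1=\sqrt{k_S}$. If $N(u)\le1/3$, then

$$
3\|(u^\circ+u)_S\|_1-\|(u^\circ+u)_{S^c}\|_1\ge\sqrt{k_S}-3\|u\|_1\ge0,
$$

and $\|u^\circ+u\|_\Sigma\in[2/3,4/3]$. Hence

$$
u^\circ+\tfrac13K\subset\mathcal C_S\setminus\{0\}. \tag{S.7}
$$

For such $u$, we have $2\|u\|_2\le\|u^\circ+u\|_2+\|u^\circ-u\|_2\le8/(3\sqrt\kappa)$. This proves the norm comparison.

Next, let $X$ have $n$ independent $\mathcal N(0,\Sigma)$ rows. Since $\|u\|_\Sigma\le1$ on $K$, Gordon's (1985) min-max inequality gives

$$
\mathbb E\min_{\|\vartheta\|_2=1}\max_{u\in K}\vartheta^\top Xu\ge W-\sqrt n .
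$$

The min-max is a $1$-Lipschitz function of the underlying standard Gaussian matrix. If $W\ge9\sqrt n$, Gaussian concentration shows that the convex set $XK$ contains the centered ball of radius $6\sqrt n$ with probability at least $1-e^{-2}$. By Markov's inequality, $\|Xu^\circ\|_2\le2\sqrt n$ with probability at least $3/4$. So with probability greater than $1/2$, some $u\in K/3$ satisfies $X(u^\circ+u)=0$. By (S.7), RSC then fails. Therefore $W^2\le81n_{\rm RSC}$.

For the other two bounds we use Maurey's sampling argument, as in Bellec (2019). If $k_S\ge p$, both follow from $W^2\le p=n_*$. Otherwise put $r=\lceil k_S\rceil\le p$. Given $u\in K\setminus\{0\}$, let $\bar u$ be the average of $r$ independent vectors, each equal to $\|u\|_1\operatorname{sign}(u_j)$ times the $j$th basis vector with probability $|u_j|/\|u\|_1$. Then $\mathbb E\bar u=u$ and

$$
\mathbb E\|\bar u\|_\Sigma^2\le\|u\|_\Sigma^2+\|u\|_1^2/r\le1 .
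$$

It follows that

$$
\sup_{u\in K}\langle x,u\rangle\le\sup\{\langle x,u'\rangle:\|u'\|_0\le r,\ \|u'\|_\Sigma\le1\}.
$$

The right side is a maximum of $\binom pr$ chi variables, each with at most $r$ degrees of freedom. Thus $W^2\le Ck_S\log(ep/k_S)$. Both bounds follow because $s\le k_S\le k$ and $y\log(ep/y)$ increases on $(0,p]$. ∎

*Proof of Proposition 3.9.* We use the matrix deviation inequality of Liaw et al. (2017). For a matrix $X$ with $n$ independent $\mathcal N(0,\Sigma)$ rows, it states that with probability at least $1-2e^{-y^2}$,

$$
\sup_{u\in K}\big|n^{-1/2}\|Xu\|_2-\|u\|_\Sigma\big|\le\alpha:=C(W+y)/\sqrt n .
$$

By polarization, $|u^\top(X^\top X/n-\Sigma)u'|\le4\alpha+2\alpha^2$ for $u,u'\in K$.

Apply this for each $t\ge0$ with $y^2=\log(8(t+1)^2/\delta)$. The failure probabilities sum to at most $\delta/2$. By Lemma 3.8 and (4), the ratio $(W+y)^2/\max\{t,t_0\}$ is as small as we wish, uniformly in $t$, when $C_0$ is large. So is $\alpha^2/\psi_t$, which proves the first claim.

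Given the noise, $\sum_{j\le n}\epsilon_jx_j$ has the law of $(\sum_{j\le n}\epsilon_j^2)^{1/2}x$. Gaussian concentration and Lévy's maximal inequality for sums of independent symmetric vectors give

$$
\mathbb P\Big(\max_{1\le t\le n}\sup_{u\in K}\langle tg_t,u\rangle>2\sigma\sqrt n\,(W+y)\Big)\le2e^{-n/2}+2e^{-y^2/2}.
$$

Use this with $n=2^it_0$ and $y^2=2\log(32(i+1)^2/\delta)$ for $i=0,1,\dots$. Use the bound for $i=0$ also for the initial batch. By (4), the total failure probability is at most $\delta/2$.

For $t\ge1$, take the least $i$ with $t\le2^it_0$. Then $n\le2t\psi_t$ and $i\le\log_2t$. Lemma 3.8 and $k_S\ge s$ give $(W+y)^2\le Ck_Sh_t$. The second claim follows for large $C_1$, and the case $t=0$ is identical. ∎

### S.1.6 Proof of Theorem 3.10

We localize by convexity, as in Lecué and Mendelson (2018). On the event of Proposition 3.9, we show by induction that $\Delta_t=\hat\beta_t-\beta^*$ satisfies $N(\Delta_t)\le12\sqrt{k_S}\lambda_t$.

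Put $\mu=\sqrt{k_S}\lambda_t$ and $r=12\mu$. The objective of round $t$ at $\beta^*+u$, minus its value at $\beta^*$, is

$$
\Phi(u)=\tfrac12u^\top\hat\Sigma_0u+u^\top(\hat\Sigma_t-\hat\Sigma_0)\Delta_{t-1}-\langle g_t,u\rangle+\lambda_t(\|\beta^*+u\|_1-\|\beta^*\|_1).
$$

The second term is absent when $t=0$. Suppose $N(u)=r$. The four terms are bounded as follows.

- The first is at least $\frac12\|u\|_\Sigma^2-r^2/2600$.
- The induction hypothesis gives $N(\Delta_{t-1})\le2r/\psi_t$, so the second is at least $-4r^2/1300$.
- The third is at least $-\mu r/6$.
- The definition of $k_S$ gives $2\|u_S\|_1-\|u_{S^c}\|_1\le2\sqrt{k_S}\|u\|_\Sigma$ for every $u$. The fourth is therefore at least

$$
\lambda_t(\|u_{S^c}\|_1-\|u_S\|_1)\ge\lambda_t\big(\tfrac13\|u\|_1-\tfrac43\sqrt{k_S}\|u\|_\Sigma\big)=\tfrac13\mu r-\tfrac53\mu\|u\|_\Sigma .
$$

Adding these bounds and minimizing over $\|u\|_\Sigma$ gives

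$$
\Phi(u)\ge\mu^2\Big(2-\frac{25}{18}-\frac{648}{1300}\Big)>0 .
$$

Since $\Phi$ is convex and $\Phi(0)=0$, it attains its minimum, and every minimizer has $N(u)<r$. This completes the induction. The $\ell_1$ and $\ell_2$ bounds follow from Lemma 3.8.

The smallest admissible sequence is

$$
\lambda_t=\max_{0\le j\le t}\ \bar\lambda_j\prod_{i=j+1}^t\frac{\psi_i}2 .
$$

Let $t\ge4t_0$. A term with $j\ge t_0$ is at most $\bar\lambda_t\sqrt{t/j}\,2^{j-t}\le\bar\lambda_t$. For $j<t_0$, we have $\bar\lambda_j\le\sqrt{t_0t}\,\bar\lambda_t\le t\bar\lambda_t/2$, and the product is at most $e^{t_0}2^{t_0-t}\le0.77^t$. Since $t\,0.77^t<2$, these terms are also at most $\bar\lambda_t$. Hence $\lambda_t=\bar\lambda_t$. ∎

### S.1.7 Proof of Corollary 3.12

**(a)** For $t\ge1$, let $\hat\Sigma_t$ and $g_t$ be the averages over all $n$ observations, and put $\psi_t=1$ and $\bar\lambda_t=C_1\sigma\sqrt{h_0/n}$. Apply the concentration bounds of Section S.1.5 once to the master's sample and once to the full sample. The union bound does not require these samples to be independent. The induction of Section S.1.6 then applies unchanged.

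**(b)** We first justify the statement about sparse minimizers. If a minimizer has more than $t_0$ nonzero entries, some nonzero vector in $\ker X_0$ is supported on those entries. Along this direction the objective is affine, and hence constant, until an entry vanishes. Repeating the move gives a minimizer with at most $t_0$ nonzero entries.

Now $\Gamma_t=\Gamma$ and $\gamma_t=\gamma$ are fixed full-sample averages. The master's contribution to $\gamma$ lies in the range of $Z^\top$, so we absorb it into $\theta_t$. Call the remainder $\gamma'$. It is independent of $Z$, and we use it, normalized as before, to form $Y$ in Section S.1.4.

Lemma 3.3 was used only to obtain sparsity of $\hat\beta_{t-1}$ outside $S$ and the condition $(w_{t-1})_\zeta\ne0$. Sparsity now holds by assumption. If $(w_{t-1})_\zeta=0$, then for some $J$ of size $t_0$, the vector $\gamma'_\zeta$ belongs to

$$
\big\{\big(Z^\top\theta+\Gamma A(\beta-\beta^*)\big)_\zeta:\ \theta\in\mathbb R^{t_0},\ \operatorname{supp}(\beta)\subset J\big\}.
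$$

These are finitely many affine subspaces of dimension at most $2t_0<D$, and they do not depend on the noise. Given $Z$ and all the $\omega_j$, the vector $\gamma'_\zeta$ is Gaussian. Its covariance is almost surely nonsingular, because $n-t_0\ge D$. It therefore avoids all these subspaces almost surely.

The rest of the proof of Theorem 3.5 is unchanged. None of the events used depends on the round or on the penalties, so the conclusion holds for all of them simultaneously. ∎
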